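# No-Gap Second-Order Optimality Conditions for Extremals of Finite Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order optimality conditions are obtained for the Bolza problem with closed control sets of arbitrary shape and a measurable reference control. The dynamics and the running cost are continuous in the control and $C^{1,1}$ in the state, with integrable bounds. No switching structure is prescribed. We require instead finite curvature: the second difference quotients of the maximized Hamiltonian along the extremal stay bounded in $L^1$. After a change of time, their limit points define accessory functionals. Positivity of these functionals implies a strong local minimum with quadratic growth in the state. The converse holds for a $C^{1,1}$ terminal cost. It also holds with terminal constraints, for compact control sets, under a uniqueness and controllability hypothesis. If the terminal cost is $C^2$ and the quotients converge to a matrix measure whose atoms have rank at most one, the criterion becomes a Jacobi test. This measure may have infinitely many atoms and a Cantor part.

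**Résumé**

**Conditions d'optimalité du second ordre sans écart pour les extrémales de courbure finie.** On étudie le problème de Bolza avec des ensembles de contrôles fermés et un contrôle de référence mesurable. Lorsque les quotients différentiels seconds du hamiltonien maximisé sont bornés dans $L^1$, un changement de temps permet de leur associer des fonctionnelles accessoires. Leur positivité entraîne la croissance quadratique par rapport à l'état, et lui est équivalente si le coût final est $C^{1,1}$. Si ce coût est $C^2$ et si les quotients convergent vers une mesure matricielle dont les atomes sont de rang au plus un, on obtient un critère de Jacobi.

## 1 Introduction

We study local optimality in the Bolza problem

$$\text{Minimize } J(u):=\varphi(x(1))+\int_0^1\ell(t,x(t),u(t))\,dt, \tag{P}$$

where $x\in W^{1,1}([0,1];\mathbb R^n)$ and the measurable map $u\colon[0,1]\to\mathbb R^m$ are subject to

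$$\dot x(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\quad\text{a.e.},\qquad x(0)=x_0. \tag{1}$$

The function $\varphi$ takes values in $\mathbb R\cup\{+\infty\}$, so it may encode a terminal constraint. We write $\mathcal U$ for the set of measurable selections of $U$, and call a solution $(x,u)$ of (1) a *process*.

**Definition 1.1** *A process $(\bar x,\bar u)$ of finite cost has* quadratic growth *if there are $c,\delta>0$ such that*
$$J(u)\ge J(\bar u)+c\|x-\bar x\|_\infty^2$$
*for every process with $\|x-\bar x\|_\infty\le\delta$. It is a* strong local minimizer *if this holds with $c=0$.*

Weak local minimizers are treated by intersecting $U(t)$ with a small closed ball around $\bar u(t)$.

Hoehener [9, Thm. 3.2] proved strict weak minimality of a measurable control when $U(t)$ is given by one smooth nondegenerate inequality and a second variation, which contains the curvature of $\partial U(t)$, is coercive in $L^2$. Growth in $L^2$ is studied in [4, 5, 11, 12] for finitely many smooth inequalities with a qualification condition. It requires the Hamiltonian to decrease quadratically away from $\bar u(t)$, uniformly in $t$. The theories of broken and bang-bang extremals [1, 2, 10, 13, 14] relax this requirement but assume finitely many switchings. The abstract no-gap conditions of [8, 18] use a curvature functional defined by sequences in a function space, and need weak-* semicontinuity of the second derivative of the cost. Sufficient conditions in terms of a maximized Hamiltonian with Lipschitz gradient go back to [19].

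In this note a single integral bound, called finite curvature, replaces the assumptions on $\partial U(t)$, on uniform decrease of the Hamiltonian and on the switchings. The second difference quotients of the maximized Hamiltonian may then concentrate on a null set of times. We slow down time where they concentrate and pass to the limit afterwards. This gives a sufficient condition and, for smooth $\varphi$ or under hypothesis (B2) below, the exact growth constant (Theorem 3.1). For smooth $\varphi$, finite curvature is itself necessary for growth in $L^2$ and in a large class of weaker integral orders, so all these growth properties are characterized (Corollary 3.2). Theorem 3.3 and Proposition 3.4 give an explicit Jacobi test when the quotients have a suitable measure limit.

Several tools are borrowed. Second-order epi-limits are as in [16]. Passing to the limit in control problems through weak convergence of conjugate functions is a method of Γ-convergence, see [7]. The change of time is inspired by the graph completions of impulsive control [6]. The idea of an order, and the use of needle variations to test it, come from the school of Milyutin [10]. We do not treat state constraints, abnormal extremals or conditions involving several multipliers, and singular arcs usually have infinite curvature.

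## 2 Notations and assumptions

A process $(\bar x,\bar u)$ of finite cost is fixed. The letter $C$ denotes constants that may change from line to line. Put
$$\mathcal H(t,x,p,u)=\langle p,f(t,x,u)\rangle-\ell(t,x,u),\qquad \mathbf H(t,x,p)=\sup_{u\in U(t)}\mathcal H(t,x,p,u).$$
The symbol $[t]$ indicates evaluation along $\bar x$, $\bar u$ and the arc $p$ of (A3). The following assumptions hold throughout.

**(A1)** $U$ is measurable and has closed values.

**(A2)** The map $\phi=(f,\ell)$ is measurable in $t$. There are $\rho_0>0$ and $k\in L^1(0,1)$ such that, for a.e. $t$, the map $\phi(t,\cdot,\cdot)$ is continuous, and differentiable in $x$, on a neighborhood of $\bar B(\bar x(t),\rho_0)\times U(t)$. On this product set, $|\phi|\le k(t)$, $\|\phi_x\|\le k(t)$, and $\phi_x$ is $k(t)$-Lipschitz in $x$.

**(A3)** An arc $p\in W^{1,1}$ is given with $-\dot p=\mathcal H_x[t]$ and
$$\varphi(\bar x(1)+b)\ge\varphi(\bar x(1))-\langle p(1),b\rangle-C|b|^2\quad\text{for small } b.$$

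If $\varphi$ is $C^{1,1}$ near $\bar x(1)$, the last inequality means $p(1)=-\nabla\varphi(\bar x(1))$. We enlarge $k$ so that $k\ge1$ and $k(t)$ is also a Lipschitz constant of $\mathcal H_x(t,\cdot,p(t),u)$. Note that $\phi_x(t,\bar x(t),\cdot)$ is continuous on $U(t)$, being a uniform limit of difference quotients.

Define
$$e(t,u)=\mathcal H[t]-\mathcal H(t,\bar x(t),p(t),u),\qquad E(u)=\int_0^1e(t,u(t))\,dt,$$
and let $G=(G_1,G_2)\in\mathbb R^{2n}$ be given by
$$G_1(t,u)=\mathcal H_x(t,\bar x(t),p(t),u)-\mathcal H_x[t],\qquad G_2(t,u)=f(t,\bar x(t),u)-f[t].$$
By Gronwall's lemma, a process with $\|x-\bar x\|_\infty\le\rho_0$ satisfies
$$\|x-\bar x\|_\infty\le C\int_0^1|G(t,u(t))|\,dt, \tag{2}$$
and every control for which the right-hand side is small generates such a process. We say that $(\bar x,\bar u,p)$ has *finite curvature* if, for some $C_0>0$,
$$\Big(\int_0^1|G(t,u(t))|\,dt\Big)^2\le C_0E(u)\qquad\forall u\in\mathcal U. \tag{F}$$

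We use two standard facts, see [3, Ch. 8] and [16, Ch. 14].

* *Interchange.* Let $F(t,u)$ be continuous in $u\in U(t)$, measurable along controls and integrably bounded. Then $\sup_{u\in\mathcal U}\int F(t,u(t))\,dt=\int\sup_{U(t)}F(t,\cdot)\,dt$. In particular, (F) implies the maximum principle: $e(t,\cdot)\ge0$ on $U(t)$ for a.e. $t$.
* *Lyapunov's theorem.* For $F\in L^1([0,1];\mathbb R^d)$ and $\lambda\in[0,1]$ there is a measurable set $B$ with $\int_BF=\lambda\int_0^1F$. By splicing controls, it follows that a vector-valued integral functional has convex range on $\mathcal U$.

## 3 Main results

For $\varepsilon>0$ and $z=(y,q)\in\mathbb R^{2n}$ with $\varepsilon|y|\le\rho_0$, set
$$h_\varepsilon(t,z)=\frac{\mathbf H(t,\bar x(t)+\varepsilon y,p(t)+\varepsilon q)-\mathcal H[t]-\varepsilon\mathcal H_x[t]y-\varepsilon\langle q,f[t]\rangle}{\varepsilon^2}.$$
Set also
$$\varphi_\varepsilon(b)=\frac{\varphi(\bar x(1)+\varepsilon b)-\varphi(\bar x(1))+\varepsilon\langle p(1),b\rangle}{\varepsilon^2},\qquad m_\varepsilon(t)=\sup_{u\in U(t)}\Big(\frac{|G(t,u)|}{\varepsilon}-\frac{e(t,u)}{\varepsilon^2}\Big)\ge0.$$
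By interchange, (F) holds if and only if $\int_0^1m_\varepsilon\le C_0/4$ for all $\varepsilon>0$. By (10) below, for small $\varepsilon$ the function $m_\varepsilon$ differs from $\sup_{|z|\le1}h_\varepsilon(\cdot,z)$ by at most $2k$. This explains the name of (F).

Assume (F) and define
$$\omega_\varepsilon=k+\sum_{j\ge1}j^{-2}m_{j\varepsilon},\qquad T_\varepsilon=\int_0^1\omega_\varepsilon\le T:=\|k\|_1+C_0.$$
Let $\theta_\varepsilon\colon[0,1]\to[0,1]$ be the inverse of $t\mapsto T_\varepsilon^{-1}\int_0^t\omega_\varepsilon$. Both maps are absolutely continuous, and $\theta_\varepsilon'=T_\varepsilon/(\omega_\varepsilon\circ\theta_\varepsilon)\le T$. A tilde denotes passage to the new time $s$. For example,
$$\tilde h_\varepsilon(s,z)=\theta_\varepsilon'(s)\,h_\varepsilon(\theta_\varepsilon(s),z).$$

We call $(h,\Phi)$ an *accessory pair* if $h$ is a Carathéodory function and, along some sequence $\varepsilon_i\to0+$:

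* $\tilde h_{\varepsilon_i}(\cdot,z)\to h(\cdot,z)$ weakly-* in $L^\infty(0,1)$ for every $z$;
* $\varphi_{\varepsilon_i}$ epi-converges to $\Phi$. That is, $\liminf\varphi_{\varepsilon_i}(b_i)\ge\Phi(b)$ whenever $b_i\to b$, and for each $b$ some sequence $b_i\to b$ has $\varphi_{\varepsilon_i}(b_i)\to\Phi(b)$.

Such pairs exist by Lemma 3.5. The associated *accessory functional* is
$$Q(y)=\Phi(y(1))+\int_0^1L(s,y,y')\,ds,\qquad L(s,y,v)=\sup_{q\in\mathbb R^n}\big(\langle q,v\rangle-h(s,y,q)\big).$$
It is defined for $y\in W^{1,1}([0,1];\mathbb R^n)$ with $y(0)=0$ and has values in $(-\infty,+\infty]$. We call $Q$ *positive* if $Q(y)>0$ for all $y\ne0$. Finally, let
$$\alpha=\lim_{\delta\to0+}\ \inf\Big\{\frac{J(u)-J(\bar u)}{\|x-\bar x\|_\infty^2}\ :\ (x,u)\text{ a process},\ 0<\|x-\bar x\|_\infty\le\delta\Big\}.$$

For necessity we need one of two further hypotheses.

**(B1)** $\varphi$ is $C^{1,1}$ near $\bar x(1)$.

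**(B2)** For a.e. $t$, the set $U(t)$ is compact and $e(t,\cdot)>0$ on $U(t)\setminus\{\bar u(t)\}$. Moreover, every nonzero solution of $\dot q=-f_x[t]^Tq$ satisfies the controllability condition
$$\liminf_{\varepsilon\to0+}\int_0^1h_\varepsilon(t,0,q(t))\,dt>0.$$

**Theorem 3.1** *Assume (A1)–(A3) and (F).*

*(a) If every accessory functional is positive, there are $c,\delta>0$ such that every process with $\|x-\bar x\|_\infty\le\delta$ satisfies*
$$J(u)-J(\bar u)\ge c\big(\|x-\bar x\|_\infty^2+E(u)\big). \tag{3}$$

*(b) Suppose that (B1) or (B2) holds. Then $Q(y)\ge\alpha\|y\|_\infty^2$ for every accessory functional $Q$ and every $y\neq0$, and*
$$\alpha=\min\{Q(y):\ Q\text{ accessory},\ \|y\|_\infty=1\}.$$
*In particular, all accessory functionals are nonnegative at a strong local minimizer, and quadratic growth holds if and only if they are all positive.*

An *order* is a functional $\gamma(u)=\int_0^1\Gamma(t,u(t))\,dt$, with $\Gamma\ge0$ integrable along every control and $\Gamma(t,\bar u(t))=0$, such that
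$$\Big(\int_0^1|G(t,u(t))|\,dt\Big)^2\le C\gamma(u)\qquad\forall u\in\mathcal U.$$
Suppose for instance that $|G(t,u)|\le C|u-\bar u(t)|$ and that the sets $U(t)-\bar u(t)$ are uniformly bounded. Let $d\ge0$ be bounded and measurable, with $\operatorname{meas}\{d\le r\}\le Cr$ for all $r>0$. Then
$$|u-\bar u(t)|^2,\qquad \min\{|u-\bar u(t)|^2,d(t)\},\qquad d(t)|u-\bar u(t)|$$
define orders. This follows from the Cauchy–Schwarz inequality, splitting $[0,1]$ at the level $d=r$ and optimizing in $r$. These are the types of growth met for regular, broken and bang-bang extremals. The next statement does not assume (F).

**Corollary 3.2** *Assume (A1)–(A3) and (B1), and let $\gamma$ be an order. The following are equivalent.*

1. *There are $c,\delta>0$ with $J(u)-J(\bar u)\ge c\gamma(u)$ for every process with $\|x-\bar x\|_\infty\le\delta$.*
2. *There is $c'>0$ with $E\ge c'\gamma$ on $\mathcal U$, so that (F) holds, and every accessory functional is positive.*

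A symmetric $2n\times2n$ matrix $M$ of finite Borel measures on $[0,1]$ is called the *Hessian measure* of the extremal if
$$\lim_{\varepsilon\to0+}\int_0^1\chi(t)h_\varepsilon(t,z)\,dt=\frac12\int_{[0,1]}\chi(t)\langle M(dt)z,z\rangle\qquad\forall\chi\in C[0,1],\ z\in\mathbb R^{2n}. \tag{4}$$
Its *Jacobi equation*, for $n\times n$ matrices $Y$ and $P$, is
$$Z(t)=\begin{pmatrix}Y(t)\\P(t)\end{pmatrix}=\begin{pmatrix}\mathrm{Id}\\-\varphi''(\bar x(1))\end{pmatrix}-\int_{(t,1]}\mathbb JM(dr)Z(r),\qquad\mathbb J=\begin{pmatrix}0&\mathrm{Id}\\-\mathrm{Id}&0\end{pmatrix}. \tag{5}$$
Picard iteration gives a unique bounded Borel solution. We put $Z(t-)=Z(t)-\mathbb JM(\{t\})Z(t)$, also for $t=0$.

**Theorem 3.3** *Assume (A1)–(A3), and let $\varphi$ be $C^2$ near $\bar x(1)$. Suppose that the Hessian measure exists and that $\operatorname{rank}M(\{t\})\le1$ for every $t$. Then (F) holds, and $(\bar x,\bar u)$ has quadratic growth if and only if*
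$$\det Y(t)>0\quad\text{and}\quad\det Y(t-)>0\qquad\forall t\in[0,1]. \tag{6}$$
*In that case (3) holds.*

The following result computes $M$. Write $\zeta=(x,p)$ and $\bar\zeta(t)=(\bar x(t),p(t))$.

**Proposition 3.4** *Assume (A1)–(A3) and $e\ge0$. Suppose that $[0,1]$ is covered by relatively open intervals $I$ on each of which, for $\zeta$ within a fixed distance of $\bar\zeta(t)$,*
$$\mathbf H(t,\zeta)=\Psi(t,\zeta)+w(t,\zeta)\,g(\sigma(t,\zeta)),$$
*where:*

* *$\Psi,w,\sigma$ and their first two $\zeta$-derivatives are continuous;*
* *$\bar\sigma(t):=\sigma(t,\bar\zeta(t))$ is $C^1$ on $I$, with nonvanishing derivative;*
* *$g\colon\mathbb R\to\mathbb R$ is convex, and differentiable at $\bar\sigma(t)$ for $t\in I\cap\{0,1\}$.*

*Then the Hessian measure exists and its atoms have rank at most one. On $I$, with $\zeta$-derivatives evaluated along $\bar\zeta$,*
$$M=\Big(\Psi''+g(\bar\sigma)w''+g'(\bar\sigma)\big(w\sigma''+\nabla w\otimes\nabla\sigma+\nabla\sigma\otimes\nabla w\big)\Big)dt+\frac{w\,\nabla\sigma\otimes\nabla\sigma}{|\dot{\bar\sigma}|}\,\mu, \tag{7}$$
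*where $\mu(B)=g''(\bar\sigma(B))$ and $g''$ is the second derivative of $g$ as a measure.*

**Remark 1** A transversal switching between two smooth Hamiltonians is the case $g(r)=\max\{r,0\}$.

For another case, let $f=f_0(x)+u_1f_1(x)+u_2f_2(x)$ and $\ell=\ell(x)$ be $C^2$, let $U$ be *any* compact subset of $\mathbb R^2$, and assume $e\ge0$. Put $\sigma_j=\langle p,f_j(x)\rangle$. Along the extremal, the control enters $\sigma_1\dot\sigma_2-\sigma_2\dot\sigma_1$ only through $\bar u_1\sigma_1+\bar u_2\sigma_2=\max_U(u_1\sigma_1+u_2\sigma_2)$, so this expression is continuous. Suppose that it never vanishes and that the maximum is attained at a single point for $t=0$ and $t=1$. After a rotation of the control plane, $\sigma_1>0$ locally. Then Proposition 3.4 applies with $w=\sigma_1$, $\sigma=\sigma_2/\sigma_1$ and $g(r)=\max_U(u_1+ru_2)$. Here $\bar u$ may have a dense set of jumps.

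### 3.1 Rescaling and compactness

For $\varepsilon|y|\le\rho_0$ and $u\in U(t)$ put
$$f_\varepsilon(t,y,u)=\frac{f(t,\bar x+\varepsilon y,u)-f[t]}{\varepsilon},\qquad\ell_\varepsilon(t,y,u)=\frac{\mathcal H[t]+\varepsilon\mathcal H_x[t]y-\mathcal H(t,\bar x+\varepsilon y,p,u)}{\varepsilon^2}.$$
Then $h_\varepsilon=\sup_{u\in U(t)}(\langle q,f_\varepsilon\rangle-\ell_\varepsilon)$. The *scaled trajectory* $y=(x-\bar x)/\varepsilon$ of a process solves $\dot y=f_\varepsilon(t,y,u)$. Integrating $\langle p,\dot x-\dot{\bar x}\rangle$ by parts gives the exact identity
$$\frac{J(u)-J(\bar u)}{\varepsilon^2}=\varphi_\varepsilon(y(1))+\int_0^1\ell_\varepsilon(t,y,u)\,dt. \tag{8}$$
By (A2),
$$\Big|f_\varepsilon-\frac{G_2}{\varepsilon}\Big|\le k|y|,\qquad\Big|\nabla_y\ell_\varepsilon+\frac{G_1}{\varepsilon}\Big|\le k|y|,\qquad\Big|\ell_\varepsilon-\frac e{\varepsilon^2}+\frac{\langle G_1,y\rangle}{\varepsilon}\Big|\le k|y|^2. \tag{9}$$
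Hence
$$|h_\varepsilon(t,z)-h^c_\varepsilon(t,z)|\le2k(t)|z|^2,\qquad h^c_\varepsilon(t,z):=\sup_{u\in U(t)}\Big(\frac{\langle G,z\rangle}{\varepsilon}-\frac e{\varepsilon^2}\Big). \tag{10}$$
The function $h^c_\varepsilon(t,\cdot)$ is convex and nonnegative, and its maximum on the unit ball is $m_\varepsilon(t)$. Under (F), the last estimate in (9) and Young's inequality give
$$\int_0^1\ell_\varepsilon(t,y,u)\,dt\ge\frac{E(u)}{2\varepsilon^2}-C\|y\|_\infty^2. \tag{11}$$

In the new time, a control $u$ is understood to be composed with $\theta_\varepsilon$. Since $k\le\omega_\varepsilon$, the map $\tilde f_\varepsilon$ is $T$-Lipschitz in $y$.

**Lemma 3.5** *Assume (F).*

*(i) For every integer $j\ge1$ there is a constant $C_j$, independent of $\varepsilon$, such that*
$$j|\tilde f_\varepsilon(s,\hat y,u)|+j|\nabla_y\tilde\ell_\varepsilon(s,\hat y,u)|\le\tilde\ell_\varepsilon(s,y,u)+C_j \tag{12}$$
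*for a.e. $s$, all $u\in U(\theta_\varepsilon(s))$ and all $|y|,|\hat y|\le\min\{j,\rho_0/\varepsilon\}$.*

*(ii) Let $\varepsilon_i\to0$, let $y_i$ be bounded in $L^\infty$, and let $u_i$ be controls with $\int\tilde\ell_{\varepsilon_i}(s,y_i,u_i)\,ds$ bounded above. Then the functions $\tilde f_{\varepsilon_i}(\cdot,y_i,u_i)$ are equi-integrable.*

*(iii) Every sequence $\varepsilon_i\to0+$ has a subsequence that generates an accessory pair. If $\varepsilon_i$ generates $(h,\Phi)$ and $z_i\to z$ in $L^\infty$, then*
$$\int_0^1\tilde h_{\varepsilon_i}(s,z_i(s))\,ds\to\int_0^1h(s,z(s))\,ds.$$
*Moreover, $h(s,\cdot)$ is Lipschitz on balls uniformly in $s$, it is convex in $q$, and $h(s,0,q)\ge h(s,0,0)=0$.*

*Proof.* (i) By (9), in the original time,
$$j|f_\varepsilon(t,\hat y,u)|+j|\nabla_y\ell_\varepsilon(t,\hat y,u)|-\ell_\varepsilon(t,y,u)\le\frac{3j|G|}{\varepsilon}-\frac e{\varepsilon^2}+3j^2k\le9j^2m_{3j\varepsilon}+3j^2k\le84j^4\omega_\varepsilon.$$
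Multiplying by $\theta_\varepsilon'$ gives (12) with $C_j=84Tj^4$.

(ii) Let the integer $R$ bound $\|y_i\|_\infty$. By (12), $\tilde\ell_{\varepsilon_i}(s,y_i,u_i)\ge-C_R$. So the integral of this function over any measurable set $B$ is at most a constant $C$ independent of $B$ and $i$. For $j\ge R$, (12) then gives
$$\int_B|\tilde f_{\varepsilon_i}(s,y_i,u_i)|\,ds\le\frac{C+C_j\operatorname{meas}B}{j}.$$
Choose first $j$ large and then $\operatorname{meas}B$ small.

(iii) Let $|z|\le j\le\rho_0/\varepsilon$. By (10), $\tilde h_\varepsilon(s,z)\ge-2Tj^2$. If $u$ attains the supremum defining $\tilde h_\varepsilon(s,z)$ up to an error at most $1$, then (12) with $2j$ gives, at $(s,y,u)$,
$$\tilde\ell_\varepsilon\le j|\tilde f_\varepsilon|+2Tj^2+1\le\tfrac12(\tilde\ell_\varepsilon+C_{2j})+2Tj^2+1.$$
Thus $\tilde\ell_\varepsilon(s,y,u)$ is bounded above in terms of $j$. By (12), the map
$$(\hat y,\hat q)\mapsto\langle\hat q,\tilde f_\varepsilon(s,\hat y,u)\rangle-\tilde\ell_\varepsilon(s,\hat y,u)$$
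is Lipschitz on $\bar B(0,j)$, with a constant depending only on $j$. Since the error can be taken arbitrarily small, the same holds for $\tilde h_\varepsilon(s,\cdot)$.

Also $\tilde h_\varepsilon(s,0)=0$, because $e\ge0$. A diagonal argument yields weak-* limits for rational $z$, and the Lipschitz bounds extend them to all $z$. A further subsequence of $\varphi_{\varepsilon_i}$ epi-converges [16, Thm. 7.6]. The convergence of the integrals follows by approximating $z(\cdot)$ uniformly by simple functions. The remaining properties hold for $\tilde h_\varepsilon$ and pass to weak limits. ∎

Enumerating the rational vectors $q$ and using monotone convergence, we also obtain
$$\int_0^1L(s,y,y')\,ds=\sup_{q\in L^\infty}\int_0^1\big(\langle q,y'\rangle-h(s,y,q)\big)\,ds. \tag{13}$$

The next lemma corrects small errors in the endpoint. It is needed only under (B2).

**Lemma 3.6** *Assume (F) and (B2). Let $\varepsilon_i\to0+$, and let $u_i$ be controls with $E(u_i)=O(\varepsilon_i^2)$ and scaled trajectories $y_i$. Suppose $b_i-y_i(1)\to0$. Then for large $i$ there are controls $\hat u_i$ whose scaled trajectories satisfy*
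$$\hat y_i(1)=b_i,\qquad\|\hat y_i-y_i\|_\infty\to0,\qquad\int_0^1\big(\ell_{\varepsilon_i}(t,\hat y_i,\hat u_i)-\ell_{\varepsilon_i}(t,y_i,u_i)\big)\,dt\to0.$$

*Proof.* Let $\dot X=f_x[t]X$ with $X(1)=\mathrm{Id}$, and put $\Lambda(u)=\int_0^1X(t)^{-1}G_2(t,u(t))\,dt$. By (F), $|\Lambda(u)|\le C_*E(u)^{1/2}$ for some $C_*$. For $q=X^{-T}\nu$, interchange gives
$$\int_0^1h_\varepsilon(t,0,q(t))\,dt=\sup_{u\in\mathcal U}\Big(\frac{\langle\nu,\Lambda(u)\rangle}{\varepsilon}-\frac{E(u)}{\varepsilon^2}\Big).$$
These functions of $\nu$ are convex and lie between $0$ and $C|\nu|^2$, so they are equi-Lipschitz on the unit sphere. By (B2), they exceed some $c>0$ there for all small $\varepsilon$.

For each unit vector $\nu$ we therefore find $u$ with $\langle\nu,\Lambda(u)\rangle\ge c\varepsilon+E(u)/\varepsilon$, and this forces $E(u)\le C_*^2\varepsilon^2$. The set $\{\Lambda(u):E(u)\le C_*^2\varepsilon^2\}$ is convex by Lyapunov's theorem, so it contains the open ball $B(0,c\varepsilon)$. Consequently
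$$\text{every small } b\in\mathbb R^n \text{ equals }\Lambda(u)\text{ for some } u \text{ with } E(u)\le C|b|^2. \tag{14}$$

Put $\eta(t,u)=\|f_x(t,\bar x(t),u)-f_x[t]\|$. If $E$ tends to zero along a sequence of controls, then by the first part of (B2) a subsequence tends to $\bar u$ a.e. Dominated convergence shows that $\int\eta(t,u(t))\,dt\to0$ as $E(u)\to0$.

Fix $R$ with $E(u_i)\le(R-1)\varepsilon_i^2$. We describe one correction step, with constants depending on $R$. Let $u$ satisfy $E(u)\le R\varepsilon^2$, let $y$ be its scaled trajectory, and let $b-y(1)=\lambda\nu$ with $|\nu|=1$ and $0<\lambda\le1$. By (14), choose $v\in\mathcal U$ with
$$\Lambda(v)=\Lambda(u)+\varepsilon\nu,\qquad E(v)\le C\varepsilon^2.$$
Choose a set $B$ that carries the fraction $\lambda$ of the integrals of $1$ and $k$, and of the integrals of $e$, $|G|$, $\eta$ and $X^{-1}G_2$ along both $u$ and $v$. Let $u^+$ equal $v$ on $B$ and $u$ elsewhere. Then $E(u^+)\le E(u)+C\lambda\varepsilon^2$. By (2) and (F), $y$ and the scaled trajectory $y^+$ of $u^+$ are bounded by $C$.

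For bounded $y$ we have $\|\partial_yf_\varepsilon(t,y,u)-f_x[t]\|\le\eta(t,u)+C\varepsilon k$. Hence $\xi=y^+-y$ satisfies
$$\dot\xi=f_x[t]\xi+\mathbf 1_B\frac{G_2(t,v)-G_2(t,u)}{\varepsilon}+r,\qquad|r|\le C\big(\eta(t,u)+\eta(t,v)+\varepsilon k\big)\big(|\xi|+\mathbf 1_B\big).$$
Gronwall's lemma gives $\|\xi\|_\infty\le C\lambda$. Variation of constants then gives $\xi(1)=\lambda\nu+\lambda\,o(1)$, uniformly as $\varepsilon\to0$. So $|b-y^+(1)|\le\lambda/2$ for small $\varepsilon$. By (9), (F) and the choice of $B$, the integral of $\ell_\varepsilon$ changes by at most $C\lambda$.

Now start from $u_i$, with $b=b_i$, and repeat this step, stopping if the endpoint is reached. The numbers $\lambda$ have sum at most $2|b_i-y_i(1)|$, so for large $i$ the bound $E\le R\varepsilon_i^2$ is preserved. The sets $B$ have summable measures, so the controls are eventually constant at a.e. $t$. The trajectories converge uniformly. By dominated convergence, the limit is a process with the required properties. ∎

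### 3.2 Proofs of Theorem 3.1 and Corollary 3.2

*Step 1. If $\alpha<+\infty$, then $Q(y)\le\alpha$ for some accessory $Q$ and some $y$ with $\|y\|_\infty=1$.*

By (8), (11) and (A3), processes with $x$ close to $\bar x$ satisfy
$$J(u)-J(\bar u)\ge\tfrac12E(u)-C\|x-\bar x\|_\infty^2. \tag{15}$$
In particular $\alpha>-\infty$. Take processes with $0<\varepsilon_i:=\|x_i-\bar x\|_\infty\to0$ and $\varepsilon_i^{-2}(J(u_i)-J(\bar u))\to\alpha$. We may assume that $\varepsilon_i$ generates a pair $(h,\Phi)$. Put
$$y_i=\varepsilon_i^{-1}(x_i-\bar x)\circ\theta_{\varepsilon_i}.$$
Then $\|y_i\|_\infty=1$ and $y_i'=\tilde f_{\varepsilon_i}(s,y_i,u_i)$. By (8) and (A3), $\int\tilde\ell_{\varepsilon_i}(s,y_i,u_i)\,ds$ is bounded above.

By Lemma 3.5(ii) and the theorems of Arzelà–Ascoli and Dunford–Pettis, along a subsequence $y_i\to y$ uniformly and $y_i'\rightharpoonup y'$ in $L^1$. Thus $y(0)=0$ and $\|y\|_\infty=1$. For every $q\in L^\infty$,
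$$\int\tilde\ell_{\varepsilon_i}(s,y_i,u_i)\,ds\ge\int\big(\langle q,y_i'\rangle-\tilde h_{\varepsilon_i}(s,y_i,q)\big)\,ds\longrightarrow\int\big(\langle q,y'\rangle-h(s,y,q)\big)\,ds.$$
Together with (8), (13) and epi-convergence, this gives $Q(y)\le\alpha$.

If all accessory functionals are positive, it follows that $\alpha>0$. Processes with $x=\bar x$ satisfy $J(u)\ge J(\bar u)$ by (15), so quadratic growth holds. Adding a small multiple of (15) to the growth inequality gives (3). This proves (a).

*Step 2. Under (B1) or (B2), $Q(y)\ge\alpha\|y\|_\infty^2$ for every accessory $Q$ and $y\ne0$.*

Let $\varepsilon_i$ generate $(h,\Phi)$. We may assume $Q(y)<\infty$, and we put $V=\int L(s,y,y')\,ds$. Fix an integer $N$ and divide $[0,1]$ into equal intervals $I_1,\dots,I_N$. For $u\in\mathcal U$ and large $i$, define, with the arc $y$ held fixed,
$$a_i(u)=\int_0^1\tilde\ell_{\varepsilon_i}(s,y,u)\,ds,\qquad d_{i,l}(u)=\int_{I_l}\big(y'-\tilde f_{\varepsilon_i}(s,y,u)\big)\,ds.$$
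The range of $(a_i,d_{i,1},\dots,d_{i,N})$ is convex. Let $\mathcal S_N$ be the compact convex set of maps $q$ that are constant on each $I_l$ and satisfy $|q|\le N$.

For a biaffine function on a product of finite-dimensional convex sets, one of them compact, infimum and supremum commute [17]. With interchange, this gives
$$\inf_{u\in\mathcal U}\Big(a_i(u)+N\sum_l|d_{i,l}(u)|\Big)=\max_{q\in\mathcal S_N}\int_0^1\big(\langle q,y'\rangle-\tilde h_{\varepsilon_i}(s,y,q)\big)\,ds.$$
By Lemma 3.5(iii), compactness of $\mathcal S_N$ and (13), the upper limit of the right-hand side as $i\to\infty$ is at most $V$. Hence there are a subsequence, now indexed by $N$, and controls $u_N$ such that
$$a_N(u_N)+N\sum_l|d_{N,l}(u_N)|\le V+\frac1N.$$

By (12), $a_N(u_N)$ is bounded below, so $\sum_l|d_{N,l}(u_N)|\to0$. The functions
$$r_N(s)=\int_0^s\big(y'-\tilde f_{\varepsilon_N}(\cdot,y,u_N)\big)$$
are therefore uniformly small at the division points. They are equicontinuous by Lemma 3.5(ii), so $\|r_N\|_\infty\to0$.

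Let $y_N$ solve $y_N'=\tilde f_{\varepsilon_N}(s,y_N,u_N)$ with $y_N(0)=0$. Gronwall's lemma gives $|y_N-y|\le\exp(T)\|r_N\|_\infty$ as long as $|y_N|\le\|y\|_\infty+1$. So for large $N$ the solution exists on $[0,1]$, and $y_N\to y$ uniformly. It is the scaled trajectory of $u_N$ in the new time. For a fixed $j\ge\|y\|_\infty+1$, (12) gives
$$\int_0^1\big|\tilde\ell_{\varepsilon_N}(s,y_N,u_N)-\tilde\ell_{\varepsilon_N}(s,y,u_N)\big|\,ds\le\|y_N-y\|_\infty\big(a_N(u_N)+C_j\big)\to0.$$
Thus $\limsup\int\tilde\ell_{\varepsilon_N}(s,y_N,u_N)\,ds\le V$.

Choose $b_N\to y(1)$ with $\varphi_{\varepsilon_N}(b_N)\to\Phi(y(1))$. Under (B1), the functions $\varphi_{\varepsilon_N}$ are eventually equi-Lipschitz on each ball, so $\varphi_{\varepsilon_N}(y_N(1))\to\Phi(y(1))$. Under (B2), we have $E(u_N)=O(\varepsilon_N^2)$ by (11), and Lemma 3.6 allows us to assume $y_N(1)=b_N$. In both cases (8) yields
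$$\limsup_N\frac{J(u_N)-J(\bar u)}{\varepsilon_N^2}\le Q(y),\qquad\frac{\|x_N-\bar x\|_\infty}{\varepsilon_N}\to\|y\|_\infty>0.$$
Hence $\alpha\|y\|_\infty^2\le Q(y)$. Steps 1 and 2 prove (b). ∎

*Proof of Corollary 3.2.* Statement 2 implies statement 1 by (3).

Assume statement 1 and fix $u\in\mathcal U$. For small $\lambda>0$, choose a set carrying the fraction $\lambda$ of the integrals of $e$, $|G|$ and $\Gamma$ along $u$. Let $u_\lambda$ equal $u$ on this set and $\bar u$ elsewhere. By (2), its trajectory is within $O(\lambda)$ of $\bar x$. Using (B1), and (8) and (9) with $\varepsilon=1$, we get
$$c\lambda\gamma(u)\le J(u_\lambda)-J(\bar u)=\lambda E(u)+O(\lambda^2).$$
Thus $E\ge c\gamma$, and (F) follows. By (2) and the definition of an order, statement 1 also implies quadratic growth. Theorem 3.1(b) then gives positivity. ∎

### 3.3 Proofs of Theorem 3.3 and Proposition 3.4

*Proof of Theorem 3.3.* Taking $z=0$ and $\chi=1$ in (4) gives $e\ge0$. By convexity, $m_\varepsilon\le\sum_{z\in\{-1,1\}^{2n}}h^c_\varepsilon(\cdot,z)$. So (4) and (10) bound $\int m_\varepsilon$ for $\varepsilon$ below some $\varepsilon_0$. For larger $\varepsilon$ we have $m_\varepsilon\le Ck/\varepsilon_0$. This proves (F).

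Fix an accessory pair $(h,\Phi)$. Here $\Phi(b)=\frac12\varphi''(\bar x(1))bb$. By Theorem 3.1, it suffices to show that its functional $Q$ is positive exactly when (6) holds.

*Step 1. The structure of $h$.* Along a subsequence, $\theta_{\varepsilon_i}$ converges uniformly to a nondecreasing map $\theta$ of $[0,1]$ onto itself. Changing variables in (4) gives, for all Borel sets $B$,
$$\int_{\theta^{-1}(B)}h(s,z)\,ds=\tfrac12\langle M(B)z,z\rangle. \tag{16}$$
Call a nondegenerate interval of the form $\theta^{-1}(\{t\})$ *flat*. There are at most countably many. Let $S$ be their union.

Every compact set $K$ disjoint from $S$ equals $\theta^{-1}(\theta(K))$, so $\int_Kh(s,z)\,ds$ is a quadratic form in $z$. Define a symmetric matrix $A(s)$ by polarization of $h(s,\cdot)$ on the coordinate vectors. Then $h(s,z)-\frac12\langle A(s)z,z\rangle$ has zero integral over every such $K$. Hence
$$h(s,z)=\tfrac12\langle A(s)z,z\rangle\qquad\text{for a.e. } s\notin S\text{ and all } z.$$

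Let $I=\theta^{-1}(\{t\})$ be flat. Since $\int_{\theta_{\varepsilon_i}(I)}k\to0$, (10) shows that $h(s,\cdot)$ is convex and nonnegative for a.e. $s\in I$. By (16) and the rank assumption, $M(\{t\})=a\otimes a$ for some $a=(a_1,a_2)\in\mathbb R^{2n}$, and $h(s,\cdot)$ vanishes on $a^\perp$. A finite convex function that vanishes on a subspace is invariant under translations by that subspace. So $h=0$ on $I$ if $a=0$, and otherwise
$$h(s,z)=g(s,\langle a,z\rangle),\qquad g(s,\cdot)\text{ convex},\quad g\ge0=g(s,0),\quad\int_Ig(s,r)\,ds=\frac{r^2}{2}. \tag{17}$$

Put $A(s)=a\otimes a/\operatorname{meas}I$ on $I$. Then $A$ is bounded, since $h$ is bounded on $[0,1]\times\bar B(0,1)$, and $M$ is the image of $A(s)\,ds$ under $\theta$. Let $h^\circ(s,z)=\frac12\langle A(s)z,z\rangle$ on $[0,1]$, and let $L^\circ$ and $Q^\circ$ be defined from $(h^\circ,\Phi)$. On each flat interval with $a\ne0$, $h^\circ$ also has the form (17).

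*Step 2. $Q$ is positive if and only if $Q^\circ$ is.* Let $y\neq0$ satisfy $Q(y)\le0$, and consider a flat interval $I$.

If $a_2=0$, finiteness of $L$ forces $y$ to be constant on $I$, and $\int_IL=-\frac12\langle a_1,y\rangle^2=\int_IL^\circ$.

If $a_2\ne0$, it forces $y'=\beta a_2$ with $\beta$ scalar, and $L=g^*(s,\beta)-\beta\langle a_1,y\rangle$, where $g^*$ is the convex conjugate. Let $r=\int_I\beta$, and let $y^-$ be the value of $y$ at the left end of $I$. Then
$$\int_I\beta\langle a_1,y\rangle\,ds=r\langle a_1,y^-\rangle+\frac{r^2}{2}\langle a_1,a_2\rangle,\qquad\int_Ig^*(s,\beta)\,ds\ge\int_I\big(\beta r-g(s,r)\big)\,ds=\frac{r^2}{2}.$$
By (17), both one-sided derivatives of $g(s,\cdot)$ at $r$ have integral $r$. So they coincide for a.e. $s$. Their common value $g_r(s,r)$ has constant sign, and equality holds above exactly when $\beta=g_r(\cdot,r)$ a.e.

Thus, for the given end values, $\int_IL$ has a unique minimizer. This minimizer runs monotonically along a segment, and the minimal value does not depend on the choice of $g$ satisfying (17).

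On every flat interval, replace $y$ by the minimizer for $h^\circ$. This does not increase $\int_I|y'|$, so the result is an absolutely continuous arc $y^\circ$, and $Q^\circ(y^\circ)\le Q(y)\le0$. If $y^\circ=0$, then $Q^\circ(y^\circ)=0$, so $y$ is minimal on each flat interval with zero end values. Uniqueness then gives $y=0$, a contradiction. Hence $Q^\circ$ is not positive. The same argument applies with $h$ and $h^\circ$ exchanged.

*Step 3. The quadratic problem.* This step is classical, see [15]. Let $Z^\circ$, with blocks $Y^\circ$ and $P^\circ$, solve $Z'=\mathbb JA(s)Z$ with the same terminal value as in (5). For $b\in\mathbb R^n$ and $(y,q)=Z^\circ b$, Euler's identity gives
$$2h^\circ(s,y,q)=\langle q,y'\rangle-\langle q',y\rangle. \tag{18}$$

Suppose $Y^\circ(s_0)b=0$ with $b\ne0$. On $[s_0,1]$ we have $y'=h^\circ_q(s,y,q)$, so convexity in $q$ and (18) give $L^\circ(s,y,y')=\frac12\langle q,y\rangle'$. Redefine $y$ to be zero on $[0,s_0]$. Then $y(1)=b\neq0$ and
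$$Q^\circ(y)=\Phi(b)+\tfrac12\langle q(1),b\rangle=0.$$

Suppose instead that $Y^\circ$ is invertible on $[0,1]$. The matrix $W=P^\circ(Y^\circ)^{-1}$ is symmetric, because $(Z^\circ)^T\mathbb JZ^\circ$ is constant and vanishes at $s=1$. By (18), $\frac12\langle W'y,y\rangle+h^\circ(s,y,Wy)=0$ for all $y\in\mathbb R^n$. So every arc satisfies
$$L^\circ(s,y,y')\ge\langle Wy,y'\rangle-h^\circ(s,y,Wy)=\tfrac12\langle Wy,y\rangle'.$$
Since $W(1)=-\varphi''(\bar x(1))$, this gives $Q^\circ(y)\ge0$. Equality forces the linear equation $y'=h_q^\circ(s,y,Wy)$, and hence $y=0$.

Therefore $Q^\circ$ is positive if and only if $\det Y^\circ>0$ on $[0,1]$.

*Step 4. Return to the original time.* On a flat interval, $a^TZ^\circ$ is constant because $a^T\mathbb Ja=0$. So $AZ^\circ$ is constant there, $(Y^\circ)'$ is a constant matrix of rank at most one, and $\det Y^\circ$ is affine.

Since $M$ is the image of $A\,ds$ under $\theta$, it follows that $t\mapsto Z^\circ(\max\theta^{-1}(\{t\}))$ solves (5), and that $Z(t-)=Z^\circ(\min\theta^{-1}(\{t\}))$. Hence $\det Y^\circ>0$ on $[0,1]$ is equivalent to (6). ∎

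*Proof of Proposition 3.4.* By a partition of unity, it suffices to prove (4) for $\chi$ with compact support in one interval $I$. Fix $z$ and write
$$\sigma(t,\bar\zeta(t)+\varepsilon z)=\bar\sigma(t)+\varepsilon b_\varepsilon(t).$$
Then $b_\varepsilon\to b:=\langle\nabla\sigma,z\rangle$ uniformly on the support of $\chi$.

As $\bar\sigma$ is injective, $g$ is differentiable at $\bar\sigma(t)$ for all but countably many $t$. So for a.e. $t$, the function $\mathbf H(t,\cdot)$ is differentiable at $\bar\zeta(t)$. Its gradient is $(\mathcal H_x[t],f[t])$, because $\mathcal H(t,\cdot,\bar u(t))$ touches it from below there. The function
$$\Psi+w\big(g(\bar\sigma)+g'(\bar\sigma)(\sigma-\bar\sigma)\big)$$
has the same value and gradient at $\bar\zeta(t)$. Its second difference quotients converge boundedly and produce the first term of (7).

The rest of $h_\varepsilon(t,z)$ is $w(t,\bar\zeta(t)+\varepsilon z)R_\varepsilon(t)$, where
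$$R_\varepsilon(t)=\frac{g(\bar\sigma+\varepsilon b_\varepsilon)-g(\bar\sigma)-\varepsilon b_\varepsilon g'(\bar\sigma)}{\varepsilon^2}=\frac1\varepsilon\int K\Big(\frac{r-\bar\sigma(t)}{\varepsilon},b_\varepsilon(t)\Big)\,g''(dr).$$
Here $K(v,b)=|b-v|$ for $v$ strictly between $0$ and $b$, and $K=0$ otherwise. Note that $\int K(v,b)\,dv=b^2/2$.

Multiply by $\chi$, integrate in $t$, apply Fubini's theorem and substitute $\bar\sigma(t)=r-\varepsilon v$. The inner integral is uniformly bounded and vanishes for $r$ outside a fixed compact set. Exclude the points $r=\bar\sigma(t)$ with $t\in I\cap\{0,1\}$, which are $g''$-null by assumption. At all other $r\in\bar\sigma(I)$, the inner integral tends to $\chi wb^2/(2|\dot{\bar\sigma}|)$ evaluated at $\bar\sigma^{-1}(r)$. For $r\notin\bar\sigma(I)$ it tends to zero. Dominated convergence gives the second term of (7), whose atoms have rank at most one. ∎

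### 3.4 Comparison and examples

**Remark 2** Every extremal that passes the test of [9, Thm. 3.2] also passes that of Theorem 3.1, once $U(t)$ is intersected with a small ball. To see this, let $\gamma_2$ and $\rho_0$ be the constants of [9], and subtract $c\min\{|u-\bar u(t)|^2,\rho_0^2\}$ from $\ell$, where $0<2c<\gamma_2$. The hypotheses of [9, Thm. 3.2] persist. That theorem therefore yields $\rho\in(0,\rho_0)$ with
$$J(u)-J(\bar u)\ge c\|u-\bar u\|_2^2\qquad\text{whenever }\|u-\bar u\|_\infty\le\rho.$$
For the sets $U(t)\cap\bar B(\bar u(t),\rho)$, our assumptions (A1)–(A3) and (B1) hold, and $\|u-\bar u\|_2^2$ is an order. Corollary 3.2 gives (F) and positivity of all accessory functionals.

More generally, in the setting of Corollary 3.2, any sufficient condition that yields growth in some order implies ours. The next example shows that the gain is strict, even for control sets with $C^\infty$ boundary near $\bar u(t)$.

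**Example 1** Let $K\subset(0,1)$ be compact and nowhere dense, with measure $\kappa>0$. Choose a convex $\psi\in C^\infty(\mathbb R)$ such that $\psi''$ vanishes exactly on $K$, $\psi'(0)=0$, $\psi'(1)=1$ and $\psi'(\mathbb R)=\mathbb R$. Then $F=(\psi')^{-1}$ is continuous and increasing. Since $\psi'(K)$ is a null set, $dF$ has a singular continuous part of mass $\kappa$.

Let $U$ be the set $\{u\in\mathbb R^2:u_2\ge\psi(u_1)\}$ intersected with a large closed ball. Take
$$\dot x=u_1,\qquad x(0)=0,\qquad\ell=u_2-tu_1,\qquad\bar u(t)=\big(F(t),\psi(F(t))\big),$$
and $\varphi(x)=-\frac a2(x-\bar x(1))^2$ with $a\ge0$. The adjoint arc is zero, and $\mathbf H=\psi^*(p+t)$ for small $p$. Proposition 3.4 gives $M=\operatorname{diag}(0,dF)$, so
$$P\equiv a,\qquad Y(t)=1-a(1-F(t)).$$
By Theorem 3.3, quadratic growth holds exactly when $a<1$. The minimum is then strict by (3), since $E(u)>0$ for $u\ne\bar u$.

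On the critical directions $v(t)(1,t)$, the quadratic form of [9] equals
$$\int_0^1\psi''(F(t))\,v(t)^2\,dt-a\Big(\int_0^1v\,dt\Big)^2. \tag{19}$$
It is never coercive in $L^2$, because $\psi''\circ F$ is continuous and has zeros. So [9, Thm. 3.2] applies for no value of $a$. Growth in $L^2$ fails as well, since by Corollary 3.2 it would force a positive lower bound on $\psi''\circ F$.

Positivity of (19) would not be a valid test either. We have $\int_0^1dt/\psi''(F(t))=1-\kappa$, so (19) is coercive in its natural weighted norm for all $a<1/(1-\kappa)$. Yet the controls $u_1=F(t+\varepsilon)$, $u_2=\psi(u_1)$ converge uniformly to $\bar u$ and satisfy
$$J(u)-J(\bar u)=\tfrac12(1-a)\varepsilon^2+o(\varepsilon^2).$$
For $1<a<1/(1-\kappa)$, the process is thus not even a weak local minimizer. The form (19) misses the Cantor part of $M$.

**Example 2** The limit (4) in the original time does not decide optimality in general. Let $\chi$ be the indicator function of one of the two halves of $[0,1]$. Take $U=\{-1,0,1\}$, $\varphi=0$, $x_0=0$, $\bar u=0$ and
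$$\dot x=\chi(t)u,\qquad\ell=|t-\tfrac12|\,u^2-2(1-\chi(t))\,ux.$$
Then $p=0$ and
$$h_\varepsilon(t,y,q)=\varepsilon^{-2}\max\big\{0,\ \varepsilon|\chi q+2(1-\chi)y|-|t-\tfrac12|\big\}.$$
For both choices of $\chi$, the Hessian measure is $\operatorname{diag}(4,1)\,\delta_{1/2}$.

If $\chi$ is the indicator of $[\frac12,1]$, then $x=0$ on $[0,\frac12]$ and
$$J(u)\ge\int_{1/2}^1(t-\tfrac12)|u|\,dt\ge\tfrac12\|x\|_\infty^2,$$
so quadratic growth holds. If $\chi$ is the indicator of $[0,\frac12]$, the control equal to $1$ on $[\frac12-\varepsilon,\frac12+\varepsilon]$ and to $0$ elsewhere has cost $-\varepsilon^2$, so there is no strong local minimum.

The rank condition in Theorem 3.3 therefore cannot be dropped. Theorem 3.1 applies to both problems and distinguishes them, because the new time retains the order in which the two halves of the atom occur.
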